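# Two Noisy Views Suffice for Contrastive Identification of Latent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view contrastive learning aims to recover the law of a hidden dynamical system from repeated noisy measurements. The existing guarantee needs infinitely many views and additive noise, and it assumes that the optimal score is realizable and that the minimizers converge. We give an encoder-only objective for which two views are enough and neither assumption is needed. Every model within $\eta$ of the optimum recovers the latent coordinates and the dynamics up to a common affine map, with truncated mean squared error $O(\eta)$ on bounded sets. The constant does not depend on the observation channel, which is unknown and need only be complete. This covers sub-Gaussian noise and Poisson counts, with or without external forcing. We also show that if the channel resolves a single open set of states, however small, then two views at three consecutive times determine an unforced system everywhere, including where all sensors are silent.

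## 1 Introduction

Models of neural circuits and of many physical systems are written in variables that no instrument records. The data are nonlinear, noisy functions of those variables, such as spike counts. Equations fitted to such data can be read as a mechanism only if the fitting procedure is known to return the equations that generated them.

Muratore and Mathis (2026) studied this question for DYSCO, a contrastive method that uses $V$ independent noisy views of each state. Their Theorem 1 gives identification up to an affine map as $V\to\infty$, for unforced dynamics observed through a bi-Lipschitz map with additive sub-Gaussian noise. It assumes joint realizability of the objective and a $C^1$ limit for the minimizers. The proof averages the noise away, so it does not reach the conditions of their experiments, which have few views, Poisson counts and forcing. *Can a contrastive objective identify the dynamics from a fixed number of views, when the noise is neither small nor known?*

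We show that it can. An encoder that returns a point passes its own error to the dynamics model, which creates a bias. Our encoder returns one signed *amplitude* for each of finitely many candidate points. The product of the amplitudes from two views has a square as its conditional mean. The training loss is therefore the loss of an encoder with nonnegative weights that sees the clean state. We obtain the following results.

- *(i) Identification from two views.* Every minimizing sequence of our objective identifies the system. The channel may be state dependent, and the dynamics may be forced, non-smooth and non-invertible (Theorem 1).
- *(ii) A stability bound.* The error is linear in the suboptimality, with a constant independent of the channel. This replaces the realizability and convergence assumptions (Theorem 1).
- *(iii) Identification where the sensors are blind.* One resolved open set determines the dynamics on the whole state space (Theorem 2).
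- *(iv) Limits of the method.* Point encoders attain squared error of order $1/V$ and in general no better. One view cannot replace two in (i), and two time points cannot replace three in (iii) (Theorem 3 and Proposition 4).

**Related Work** DYSCO builds on the noiseless theorem of González Laiz et al. (2025), whose indeterminacy is the same as ours. Mikulasch and Zenke (2026) allow nuisance variables, but their exact recovery result requires the observations to retain all predictive information, which measurement noise generally destroys. They, and Klindt et al. (2026) in a linear Gaussian setting, also prove approximate recovery bounds for point encoders. In our construction the noiseless optimum stays approachable at every noise level.

A second line of work asks whether the law of the data determines the model. Khemakhem et al. (2020) and Tolle et al. (2026) treat injective decoders followed by a fixed noise kernel; the latter cover nonlinear Gaussian dynamics and Poisson counts. Gassiat et al. (2020) and Hälvä et al. (2021) allow unknown noise if it is additive. Completeness conditions for general unknown channels appear in Hu and Schennach (2008) and Hu and Shum (2012), and are used in representation learning by Fu et al. (2025). Identification statements of this kind can use a single view per time step. They assume global injectivity, and they do not control near-minimizers of a contrastive loss. Our proofs do not use them.

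Several ingredients have precedents. Signed weights that remove the bias of a loss are used for known noise by Natarajan et al. (2013). Estimating a square by two independent samples is the double-sampling device of Baird (1995), and squares as models of nonnegative functions are studied by Marteau-Ferey et al. (2020). Paired views reveal latent inner products in Vandermeulen and Scott (2019) and HaoChen et al. (2021). Our penalty follows the adversarial treatment of conditional moments in Dikkala et al. (2020). Our rigidity lemma is a quantitative combination of the reference-point argument of Khemakhem et al. (2020) with the role of quadrics in Bolker and Roth (1980).

## 2 Two-View Contrastive Learning Identifies Latent Dynamics

**Problem definition** The state $x_t\in\mathbb R^d$ is driven by an observed input $u_t\in\mathbb R^k$, possibly absent:

$$x_{t+1}=F(x_t,u_t)+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\Sigma),\quad \Sigma\succ0. \tag{1}$$

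Here $F$ is Borel, and $\varepsilon_t$ is independent of the states and inputs up to time $t$. We take $(x_t,u_t)$ to be stationary and write $q$ for the law of $x_t$ and for its density. As a Gaussian convolution, $q$ is positive and real analytic. Given all states and inputs, the views are independent with laws

$$y_t^a\sim K(x_t,\cdot),\qquad a=1,\dots,V, \tag{2}$$

where $K$ is a Markov kernel into a standard Borel space $\mathcal Y$. We write $K\phi(x)=\mathbb E[\phi(y_t^1)\mid x_t=x]$. None of $F,\Sigma,K$ is known.

We say that $K$ *resolves* a Borel set $W\subseteq\mathbb R^d$ if every $f\in L^1(q)$ with $\mathbb E[f(x_t)\mid y_t^1]=0$ vanishes almost everywhere on $W$. For $W=\mathbb R^d$ this is the usual completeness condition. It holds for

$$y_t^a=g(x_t)+\xi_t^a\qquad\text{and}\qquad y_t^a\sim\mathrm{Poisson}(g(x_t)) \tag{3}$$

whenever $g$ is an injective Borel map and the additive noise is sub-Gaussian and independent of the state (Lemma 5).

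**Model definition** A model $\theta$ consists of a finite codebook $c_1,\dots,c_J\in\mathbb R^d$ of any size, a bounded measurable encoder $h:\mathcal Y\to\mathbb R^J$, and a Borel map $\widehat F:\mathbb R^d\times\mathbb R^k\to\mathbb R^d$ with $\mathbb E\|\widehat F(c_j,u_t)\|^2<\infty$. The encoder reads one view at a time. Two views give a signed measure on codes,

$$\omega_t=\sum_{j=1}^J h_j(y_t^1)\,h_j(y_t^2)\,\delta_{c_j},\qquad \Omega_t=\omega_t(\mathbb R^d). \tag{4}$$

We use the InfoNCE loss (van den Oord et al., 2018) with $M\ge1$ negatives, in which a code must select its own predecessor:

$$\ell(z';\hat m_0,\dots,\hat m_M)=-\log\frac{e^{-\|z'-\hat m_0\|^2/2}}{\sum_{i=0}^M e^{-\|z'-\hat m_i\|^2/2}}.$$

Up to scale, this is one of the one-step terms of DYSCO with the scalar potential set to zero. Let $(\omega^{(0)},u^{(0)})=(\omega_t,u_t)$, and let $(\omega^{(i)},u^{(i)})$, $1\le i\le M$, be copies independent of each other and of everything else. Set

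$$\mathcal L[\theta]=\mathbb E\int \ell\big(z';\widehat F(z_0,u^{(0)}),\dots,\widehat F(z_M,u^{(M)})\big)\,\omega_{t+1}(dz')\prod_{i=0}^M\omega^{(i)}(dz_i). \tag{5}$$

The expectation exists because $0\le\ell\le\log(M+1)+\frac12\|z'-\hat m_0\|^2$. The weights are normalized by a penalty with bounded measurable critics $\chi,\zeta$:

$$\mathcal R[\theta]=\sup_\chi\inf_\zeta\ \mathbb E\Big[2\chi(y_t^1,u_t)\big(\Omega_{t+1}-1-\zeta(y_{t+1}^1)\big)+\zeta(y_{t+1}^1)\zeta(y_{t+1}^2)\Big]. \tag{6}$$

The objective is

$$\mathcal J[\theta]=\mathcal L[\theta]+\lambda\sqrt{\mathcal R[\theta]},\qquad \text{for any fixed }\lambda\ge1+(M+2)\log(M+1). \tag{7}$$

It depends only on the joint law of the input and of two views at two consecutive times. As in the earlier theorem, we work with population expectations. Let $\mathcal L^\star$ be the value of (5) when the codes are the clean states $\Sigma^{-1/2}x_t$ and the predictions are $\Sigma^{-1/2}F(x_t,u_t)$.

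The representation of a state is the conditional mean of its weights,

$$\kappa(x,\cdot)=\mathbb E[\omega_t\mid x_t=x]=\sum_j\big(Kh_j(x)\big)^2\delta_{c_j},\qquad N(x)=\kappa(x,\mathbb R^d). \tag{8}$$

It is the counterpart of the infinite-view limit $r(x)$ of Muratore and Mathis, since averaging $h$ over many views of $x$ and then squaring converges to these weights. For an affine map $\mathcal A$ we define

$$\mathrm{Err}_R(\theta,\mathcal A)=\mathbb E\Big[\mathbf 1_{E_R}\int 1\wedge\Big(\|z-\mathcal Ax_t\|^2+\|\widehat F(z,u_t)-\mathcal AF(x_t,u_t)\|^2\Big)\,\kappa(x_t,dz)\Big],$$

where $E_R$ is the event that $\Sigma^{-1/2}x_t$ and $\Sigma^{-1/2}F(x_t,u_t)$ both have norm at most $R$.

**Theorem 1** (Stable contrastive identification from two views). *Consider the system (1)–(2) with $V=2$, and suppose that*

- *(H1) the channel $K$ resolves $\mathbb R^d$;*
- *(H2) the support of the law of $F(x_t,u_t)$ has nonempty interior.*

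*Then $\inf_\theta\mathcal J[\theta]=\mathcal L^\star$. For every $\eta\ge0$ and every model with $\mathcal J[\theta]\le\inf\mathcal J+\eta$, there is an affine map $\mathcal Ax=Q\Sigma^{-1/2}x+b$, with $Q$ orthogonal, such that*

$$\|N-1\|_{L^2(q)}\le\eta\qquad\text{and}\qquad \mathrm{Err}_R(\theta,\mathcal A)\le Ce^{2R^2}\eta\quad\text{for all }R>0. \tag{9}$$

*The constant $C$ depends only on $M$ and on the law of $\Sigma^{-1/2}F(x_t,u_t)$.*

*Proof.* The argument is in Appendix A. ∎

In particular, take any minimizing sequence $\theta_n$, and draw $z$ from $\kappa_n(x_t,\cdot)$ normalized to mass one. Then $z-\mathcal A_nx_t\to0$ in probability. If $F$ is continuous, it also follows that

$$\widehat F_n(z,u_t)-\mathcal A_nF(\mathcal A_n^{-1}z,u_t)\longrightarrow0\quad\text{in probability}.$$

These are the two conclusions of the earlier theorem, obtained by training on two views. Its stationary systems with identically distributed views satisfy (H1) by Lemma 5, and (H2) because $F$ is a diffeomorphism there.

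## 3 Further Results

**Partially visible systems** Rectified or saturating sensors violate (H1), since whole regions of states can produce the same observations. The dynamics in those regions are still determined. Call a stationary unforced system *locally resolved* if $F$ is continuous and injective and $K$ resolves some nonempty open set.

**Theorem 2** (One resolved open set determines the system). *Let $(F,\Sigma,K)$ on $\mathbb R^d$ and $(\tilde F,\tilde\Sigma,\tilde K)$ on $\mathbb R^{\tilde d}$ be locally resolved systems that give $(y_t^1,y_t^2)_{t=0,1,2}$ the same law. Then $\tilde d=d$, and there is an affine bijection $\mathcal Ax=Lx+b$ such that*

$$\tilde F=\mathcal A\circ F\circ\mathcal A^{-1}\ \text{ on all of }\mathbb R^d,\qquad \tilde\Sigma=L\Sigma L^\top,\qquad \tilde K(\mathcal Ax,\cdot)=K(x,\cdot)\ \text{ for a.e. }x.$$

The two resolved sets are unknown and need not correspond to each other. Outside them the channels are arbitrary. For the channels (3), it is enough that no state in some ball shares its value of $g$ with another state. The proof is in Appendix B.

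**Point encoders** The all-views encoder of DYSCO corresponds to $\omega_t=\delta_{H_V(y_t^1,\dots,y_t^V)}$ in (5). Then $\kappa(x,\cdot)$ is the conditional law of $H_V$, so $N\equiv1$ and no penalty is needed. Let $\mathcal L^\star+\eta_V$ be the infimum of (5) over all measurable pairs $(H_V,\widehat F)$.

**Theorem 3** (Point encoders with finitely many views). *Assume (H2). Every pair $(H_V,\widehat F)$ within $\eta$ of this infimum satisfies $\mathrm{Err}_R\le Ce^{2R^2}(\eta+\eta_V)$ for all $R$, with $C$ and the form of $\mathcal A$ as in Theorem 1. Moreover:*

1. *If $x\mapsto K(x,\cdot)$ is injective, then $\eta_V\to0$.*
2. *If the channel is additive with $g$ bi-Lipschitz and sub-Gaussian noise, $F$ is Lipschitz in $x$ uniformly in $u$, and $\mathbb E\|x_t\|^2<\infty$, then $\eta_V=O(1/V)$.*

Part 1 gives the many-view conclusion for this loss without realizability or convergence assumptions. It also covers channels that are not complete, such as binary sensors.

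**Obstructions** The next statement shows why the encoder has to change, and how much data the theorems need.

**Proposition 4.**

1. *Let $d=1$, $F(x)=\beta x$ with $0<|\beta|<1$, $\operatorname{Var}x_t=s$, and $y_t^a\sim\mathcal N(x_t,\sigma^2)$ with $\sigma>0$. Among point encoders, every minimizer of (5) learns an affine map of slope $\beta s/(s+\sigma^2/V)\ne\beta$. Also, for each $R>0$, every point encoder has $\mathrm{Err}_R\ge c/V$ for all $\mathcal A$ of the form in Theorem 1, with $c>0$ independent of $V$.*
2. *Under (H1) and (H2), one view at two consecutive times does not determine $F$ up to affine conjugacy.*
3. *For locally resolved systems, two consecutive times do not determine $F$ up to affine conjugacy, for any number of views.*

Theorem 3 and Proposition 4 are proved in Appendix C.

## 4 Discussion

Two views do not reveal the state at any single time, and identification of the dynamics does not require that they do. They allow the squared conditional mean of any feature to be estimated without bias, which is enough to reproduce the noiseless contrastive problem. Theorem 2 also gives longer time windows a specific role. One step is sufficient when all states are resolved, and a second step recovers the dynamics in regions that are not.

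**Limitations** Our results concern population quantities, and we report no experiments. The constant in (9) is independent of the channel, but the amplitudes needed to reach a given $\eta$ are not. With strong noise they can be large, and so can the variance of the empirical objective. We give no sample complexity or optimization guarantee. Theorem 2 concerns equality of laws and comes with no stability bound. Finally, the process noise must be Gaussian and nondegenerate, and the views must share one state and one channel.

# Supplementary Material

## A Proof of the Main Theorem

We write $\gamma$ for the standard Gaussian density in the relevant dimension. We use two facts about standard Borel spaces (Kechris, 1995, Theorems 15.1 and 15.10).

- **(F1)** A Borel map that is injective on a Borel set sends it to a Borel set, and its inverse there is Borel.
- **(F2)** For two finite Borel measures, any isomorphism between the algebras of Borel sets modulo null sets is induced by a Borel isomorphism between sets of full measure.

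**Lemma 5** (Completeness).

*(a) If $K$ resolves $W$ and $1\le p<\infty$, then every $f\in L^p(q)$ vanishing outside $W$ is an $L^p(q)$ limit of functions $K\phi$ with $\phi$ bounded.*

*(b) If positive Borel measures $\sigma_1,\sigma_2$ on $\mathbb R^n$ satisfy $\gamma*\sigma_1=\gamma*\sigma_2<\infty$ on a dense subset of an open ball, then $\sigma_1=\sigma_2$.*

*(c) Let $g$ be Borel, with $g(x)\ne g(x')$ whenever $x\in W$ and $x'\ne x$. The additive channel in (3) resolves $W$ if the characteristic function of the noise is nonzero on a dense set, as it is for sub-Gaussian noise. So does the channel of independent Poisson counts with rates $g(x)\in[0,\infty)^D$.*

*Proof.* (a) An element of the dual space $L^{p'}(q)\subseteq L^1(q)$ that annihilates every $K\phi$ has conditional mean zero given $y_t^1$. It therefore vanishes on $W$ and annihilates $f$. The Hahn–Banach theorem gives the claim.

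(b) The Laplace transforms

$$\int e^{\langle m,x\rangle}\gamma(x)\,\sigma_i(dx)=e^{\|m\|^2/2}(\gamma*\sigma_i)(m)$$

are convex in $m$, hence finite on the whole ball. They extend holomorphically to the complex tube over the ball. They agree on the ball by continuity, and hence on the tube. Uniqueness of Fourier transforms gives $\sigma_1=\sigma_2$.

(c) Suppose $\mathbb E[f(x_t)\mid y_t^1]=0$, and let $\sigma$ be the image under $g$ of the finite signed measure $f\,dq$. In the additive case, the Fourier transform of $\sigma$ times the characteristic function of the noise is zero, so $\sigma=0$ by continuity. A sub-Gaussian characteristic function is real analytic and equals $1$ at the origin, so it is nonzero on a dense set.

In the Poisson case, test against $\prod_l(1-v_l)^{y_l}$ with $v\in(0,1)^D$. This gives $\int e^{-\langle v,w\rangle}\sigma(dw)=0$ on an open set, so again $\sigma=0$.

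In both cases, a Borel set $A\subseteq W$ has $g(A)$ Borel by (F1), and $g^{-1}(g(A))=A$. Thus $\int_Af\,dq=\sigma(g(A))=0$. ∎

For pairs $\mathsf p=(m,\hat m)$ and $\mathsf s=(x,z)$ in $\mathbb R^d\times\mathbb R^d$, define

$$G(\mathsf p,\mathsf s)=\tfrac12\|x-m\|^2-\tfrac12\|z-\hat m\|^2,\qquad \Delta(\mathsf p,\mathsf p',\mathsf s)=G(\mathsf p,\mathsf s)-G(\mathsf p',\mathsf s).$$

**Lemma 6** (Rigidity). *Let $\mu_0,\nu_0$ be probability measures on $\mathbb R^d$ with finite second moments, whose supports have nonempty interior. Let $\mu,\nu$ be any laws of $\mathsf p,\mathsf s$ with first marginals $\mu_0,\nu_0$, and put $\delta=\int 1\wedge\Delta^2\,d(\mu\otimes\mu\otimes\nu)$. Then some Euclidean isometry $\mathcal A$ satisfies*

$$\int1\wedge\|\hat m-\mathcal Am\|^2\,d\mu+\int1\wedge\|z-\mathcal Ax\|^2\,d\nu\le C(\mu_0,\nu_0)\,\delta.$$

*Proof.* All implied constants depend only on $\mu_0,\nu_0$. The left side is at most $2$, so we may assume that $\delta$ is below a small constant.

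*Reference points.* Let $n+1=\binom{d+2}2$. Choose $n+1$ points in the support of $\mu_0$ whose values determine any polynomial of degree at most two, with the first $d+1$ points affinely independent. Choose $d+1$ affinely independent points in the support of $\nu_0$. These conditions say that certain matrices are invertible. Hence there is $r_0>0$ such that the inverses exist and stay uniformly bounded when each point moves by at most $2r_0$.

Draw $\mathsf p_0,\dots,\mathsf p_n\sim\mu$ and $\mathsf s_0,\dots,\mathsf s_d\sim\nu$ independently, and set

$$\tau(\mathsf p)=\max_j|\Delta(\mathsf p,\mathsf p_0,\mathsf s_j)|,\qquad \tau'(\mathsf s)=\max_i|\Delta(\mathsf p_i,\mathsf p_0,\mathsf s)|.$$

Bounding maxima by sums shows that

$$\sum_i1\wedge\tau(\mathsf p_i)^2+\int1\wedge\tau^2\,d\mu+\int1\wedge\tau'^2\,d\nu \tag{10}$$

has expectation $O(\delta)$. With a positive probability depending only on $\mu_0,\nu_0$, all first components lie within $r_0$ of the corresponding chosen points. Fix an outcome in this event for which (10) is $O(\delta)$. Since $\delta$ is small, $\tau(\mathsf p_i)=O(\sqrt\delta)$ for all $i$.

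Translate all first components by $-x_0$ and all second components by $-z_0$, so that $\mathsf s_0=(0,0)$. This preserves $\Delta$. The second moments of the first marginals remain $O(1)$, because $x_0$ was bounded. Expanding the squares gives

$$\Delta(\mathsf p,\mathsf p_0,\mathsf s)-\Delta(\mathsf p,\mathsf p_0,\mathsf s_0)=\langle z,\hat m-\hat m_0\rangle-\langle x,m-m_0\rangle. \tag{11}$$

*An affine relation.* Let $X$ and $Z$ have rows $x_j^\top$ and $z_j^\top$, $1\le j\le d$. For any $\mathsf p$ put $\bar m=m_0+X^{-1}Z(\hat m-\hat m_0)$. By (11),

$$\|\bar m-m\|=O(\tau(\mathsf p)).$$

For small $\delta$, the points $\bar m_i$ therefore lie within $2r_0$ of the chosen points. In particular $\bar m_0,\dots,\bar m_d$ are affinely independent, so $Z$ is invertible. Thus $\hat m=B\bar m+v$ for every $\mathsf p$, where $B=Z^{-1}X$ and $v=\hat m_0-Bm_0$.

*The relation is nearly orthogonal.* The polynomial $P(w)=\|Bw+v\|^2-\|w\|^2-\|\hat m_0\|^2+\|m_0\|^2$ satisfies

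$$P(\bar m_i)=-2\Delta(\mathsf p_i,\mathsf p_0,\mathsf s_0)+\|m_i\|^2-\|\bar m_i\|^2=O(\sqrt\delta),\qquad 0\le i\le n.$$

Its coefficients are therefore $O(\sqrt\delta)$. This gives $B^\top B=I+O(\sqrt\delta)$ and $B^\top v=O(\sqrt\delta)$. By polar decomposition, $B=Q+O(\sqrt\delta)$ with $Q$ orthogonal, and then $v=O(\sqrt\delta)$. Hence

$$\|\hat m-Qm\|=O\big(\tau(\mathsf p)+\sqrt\delta\,(1+\|m\|)\big). \tag{12}$$

*The same map fits the states.* Let $Y$ and $\hat Y$ have rows $(m_i-m_0)^\top$ and $(\hat m_i-\hat m_0)^\top$, $1\le i\le d$. By (12), $\hat Y=YQ^\top+O(\sqrt\delta)$, so $\hat Y^{-1}=O(1)$. By (11), $\hat Yz=Yx+O(\tau'(\mathsf s)+\sqrt\delta)$. Therefore

$$\|z-Qx\|=O\big(\tau'(\mathsf s)+\sqrt\delta\,(1+\|x\|)\big). \tag{13}$$

Square (12) and (13), truncate at $1$, and integrate using (10). Undoing the translations turns $Q$ into the required isometry. ∎

*Proof of Theorem 1.* Replacing $x_t$ by $\Sigma^{-1/2}x_t$, we assume $\Sigma=I$. Put $\rho=\|N-1\|_{L^2(q)}$.

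**Step 1: Two views act as a nonnegative encoder of the clean state.** Condition on all states and inputs in (5). The $M+2$ random measures are then independent, and the integrand is linear in each. We may therefore replace each of them by its conditional mean (8). Thus $\mathcal L$ depends on the encoder only through the nonnegative kernel $\kappa$.

**Step 2: The penalty measures the normalization error.** We show that $\mathcal R=\rho^2$. Let $w_\chi(x')=\mathbb E[\chi(y_t^1,u_t)\mid x_{t+1}=x']$. With inner products in $L^2(q)$, the expectation in (6) equals

$$2\langle w_\chi,N-1-K\zeta\rangle+\|K\zeta\|^2=\rho^2-\|N-1-w_\chi\|^2+\|K\zeta-w_\chi\|^2.$$

By (H1) and Lemma 5(a), the last term has infimum zero over $\zeta$. It remains to show that the linear space of functions $w_\chi$ is dense.

Let $f\in L^2(q)$ be orthogonal to this space, and put

$$\Gamma=\mathbb E[f(x_{t+1})\mid x_t,u_t]=(\gamma*f)(F(x_t,u_t)).$$

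Taking $\chi(y,u)=\phi(y)\mathbf 1_B(u)$ gives $\mathbb E[K\phi(x_t)\mathbf 1_B(u_t)\Gamma]=0$. By Lemma 5(a) we may replace $K\phi$ by any indicator, so $\Gamma=0$ almost surely. Hence $\gamma*f^+=\gamma*f^-<\infty$ on a set of full measure for the law of $F(x_t,u_t)$. By (H2), that set is dense in some ball. Lemma 5(b) gives $f=0$.

**Step 3: The objective dominates the clean optimum.** Let $\kappa^\circ=\kappa/N$, with $\kappa^\circ=\delta_0$ where $N=0$. Consider the following experiment. Draw independent copies $(x_i,u_i)$, $0\le i\le M$, of $(x_t,u_t)$, and set $m_i=F(x_i,u_i)$. Draw an independent uniform index $i_*$, and then $x'\sim\mathcal N(m_{i_*},I)$. Finally, draw $z_i\sim\kappa^\circ(x_i,\cdot)$ and $z'\sim\kappa^\circ(x',\cdot)$ conditionally independently, and set $\hat m_i=\widehat F(z_i,u_i)$.

Define probability vectors and a weight by

$$\pi_i\propto\gamma_i:=\gamma(x'-m_i),\qquad \hat\pi_i\propto\gamma(z'-\hat m_i),\qquad w=(1\wedge N(x'))\prod_{i=0}^M(1\wedge N(x_i)).$$

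The conditional law of $i_*$ given all the other variables is $\pi$. In particular, $\mathcal L^\star=\mathbb E\,\mathsf H(\pi)$, where $\mathsf H\le\log(M+1)$ is the entropy. Each of $x',x_0,\dots,x_M$ has law $q$, so

$$\mathbb E(1-w)\le(M+2)\rho. \tag{14}$$

By Step 1, symmetry in the candidates, and $\ell\ge0$,

$$\mathcal L\ge\mathbb E[-w\log\hat\pi_{i_*}]=\mathbb E[w\,\mathsf H(\pi)]+\mathbb E[w\,\mathrm{KL}(\pi\|\hat\pi)].$$

By (14), the first term is at least $\mathcal L^\star-(M+2)\log(M+1)\rho$. The choice of $\lambda$ now gives

$$\mathcal L+\lambda\rho-\mathcal L^\star\ \ge\ \rho+\mathbb E[w\,\mathrm{KL}(\pi\|\hat\pi)]. \tag{15}$$

By Step 2, the left side is $\mathcal J-\mathcal L^\star$.

**Step 4: The clean optimum is approached.** Let $\Pi$ be the projection onto a closed ball centered at the origin. With codes $\Pi x$ and predictions $\Pi F(x,u)$, we have $\ell\le\log(M+1)+\frac12\|\varepsilon_t\|^2$, since $\Pi$ is $1$-Lipschitz. By dominated convergence, the expected loss tends to $\mathcal L^\star$ as the radius grows.

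Fix the radius, and take increasing finite partitions $\mathcal P_n$ of $\mathbb R^d$ that generate the Borel sets. By martingale convergence, almost surely,

$$\mathbb E[\Pi x_t\mid\mathcal P_n]\to\Pi x_t,\qquad \mathbb E[\Pi F(x_t,u_t)\mid\mathcal P_n,u_t]\to\Pi F(x_t,u_t),$$

where we condition on the cell containing $x_t$. Use their values on the cell $A_j$ as $c_j$ and $\widehat F(c_j,u)$, moving the $c_j$ by at most $1/n$ to make them distinct. By bounded convergence, kernels $\kappa=\sum_j\mathbf 1_{A_j}\delta_{c_j}$ with bounded $\widehat F$ have loss arbitrarily close to $\mathcal L^\star$.

Fix such a kernel. By Lemma 5(a), choose bounded $h_j$ with $Kh_j\to\mathbf 1_{A_j}$ in $L^4(q)$. Then $(Kh_j)^2\to\mathbf 1_{A_j}$ in $L^2(q)$, so $\rho\to0$. The products of weights in the loss converge in $L^1$, by Cauchy–Schwarz for the consecutive pair and by independence for the negatives. Since $\ell$ is bounded here, the losses converge. Together with (15), this proves $\inf\mathcal J=\mathcal L^\star$.

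**Step 5: A small excess loss forces an isometry.** Suppose that the left side of (15) is at most $\eta$. Then $\rho\le\eta$. Put

$$s=\log\frac{\pi_0}{\pi_1},\qquad \Delta=\log\frac{\hat\pi_0}{\hat\pi_1}-s=\Delta\big((m_0,\hat m_0),(m_1,\hat m_1),(x',z')\big).$$

Let $\varphi(v)=\log(1+e^v)$. The chain rule for relative entropy, applied to the event $\{0,1\}$, gives

$$\mathrm{KL}(\pi\|\hat\pi)\ge(\pi_0+\pi_1)\big[\varphi(s+\Delta)-\varphi(s)-\Delta\varphi'(s)\big].$$

Since $|\varphi'''|\le\varphi''$, we have $\varphi''(s+v)\ge e^{-|v|}\varphi''(s)$. The bracket is thus at least

$$\varphi''(s)\big(|\Delta|-1+e^{-|\Delta|}\big)\ge e^{-1}\varphi''(s)\,(1\wedge\Delta^2).$$

Moreover $(\pi_0+\pi_1)\varphi''(s)=\pi_0\gamma_1/(\gamma_0+\gamma_1)\ge\pi_0\gamma_1$, because $\gamma\le\frac12$. Using (14), (15) and $e\le M+2$, we obtain

$$\mathbb E[\pi_0\gamma_1(1\wedge\Delta^2)]\le e\,\mathbb E[w\,\mathrm{KL}(\pi\|\hat\pi)]+(M+2)\rho\le(M+2)\eta. \tag{16}$$

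On the left we may replace $\pi_0$ by $\mathbf 1\{i_*=0\}$. This event has probability $1/(M+1)$, and on it $x'$ has conditional density $\gamma_0$. Also,

$$\gamma_0\gamma_1\ge(2\pi)^{-d}e^{-2\|x'\|^2}e^{-\|m_0\|^2}e^{-\|m_1\|^2}.$$

Let $\mu$ be the law of $(m_0,\hat m_0)$ reweighted by $e^{-\|m_0\|^2}$, and let $\nu(dx,dz)\propto e^{-2\|x\|^2}dx\,\kappa^\circ(x,dz)$, both normalized to mass one. Their first marginals do not depend on the model or the channel, and by (H2) they satisfy the conditions of Lemma 6. By (16), $\int1\wedge\Delta^2\,d(\mu\otimes\mu\otimes\nu)\le C\eta$.

Lemma 6 now gives an isometry $\mathcal A$ with errors $O(\eta)$ under $\mu$ and $\nu$. On $E_R$ both Gaussian weights are at least $e^{-2R^2}$, and the density $q$ is at most $1$. This proves (9) with $\kappa^\circ$ in place of $\kappa$. Returning to $\kappa$ costs at most $\mathbb E|N-1|\le\eta$. ∎

*Remark* (Four views). Let $\Omega_t'$ be computed from a second pair of views. Then $\mathcal R=\mathbb E[(\Omega_t-1)(\Omega_t'-1)]$, so no critics are needed.

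*Remark* (Unknown dimension). Inequality (15) holds for codes of any dimension $d'$. By padding with zeros, the optimal value is $\mathcal L^\star$ for all $d'\ge d$. For $d'<d$ it is larger. Otherwise (9), applied to padded codes, would concentrate $q$ near hyperplanes, whereas its one-dimensional marginals have uniformly bounded densities. So $d$ is the smallest code dimension at which the optimal value is minimal.

*Remark* (Direction of the contrast). Suppose that successors are contrasted instead, with score $-\|\widehat F(z)-z'\|^2-\alpha(z')$. Multiplying the codes by a scalar and dividing the predictions by it only changes terms that cancel in the softmax or can be absorbed into $\alpha$. A free potential therefore leaves the dynamics undetermined, and the argument of Muratore and Mathis takes $\alpha$ to be the log marginal. Contrasting predecessors needs no potential.

## B Identification from One Resolved Open Set

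*Proof of Theorem 2.* By symmetry, assume $\tilde d\le d$. Whiten both systems, and shrink the resolved sets to open balls $W$ and $\tilde W$. By invariance of domain, $F(W)$ and $\tilde F(\tilde W)$ are open. Let $Pf=(\gamma*f)\circ F$ be the transition operator, which is a contraction on every $L^p(q)$, and define $\tilde P$ likewise. We use the following implication for $f\in L^1(\tilde q)$:

$$\mathbb E[\chi(\tilde y_0^1)f(\tilde x_1)]=0\ \text{ for all bounded }\chi\quad\Longrightarrow\quad f=0. \tag{17}$$

Indeed, the hypothesis gives $\tilde Pf=0$ almost everywhere on $\tilde W$. Hence $\gamma*f^+=\gamma*f^-<\infty$ on a dense subset of $\tilde F(\tilde W)$, and Lemma 5(b) applies.

**Step 1: Two views define a unitary map between the systems.** Let $\mathcal H\subseteq L^2(q)$ and $\tilde{\mathcal H}\subseteq L^2(\tilde q)$ be the closures of $\{K\phi\}$ and $\{\tilde K\phi\}$, with $\phi$ bounded. Since $\langle K\phi,K\phi'\rangle=\mathbb E[\phi(y_0^1)\phi'(y_0^2)]$, the rule $UK\phi=\tilde K\phi$ extends to a unitary map $U:\mathcal H\to\tilde{\mathcal H}$ with $U1=1$. By Lemma 5(a), $\mathcal H$ contains $L^2(W)$, the functions in $L^2(q)$ that vanish outside $W$.

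For $f,f'\in\mathcal H$ and bounded $\chi,\phi$,

$$\mathbb E\big[\chi(y_0^1)\,(f\cdot f'\cdot PK\phi)(x_1)\big]=\mathbb E\big[\chi(\tilde y_0^1)\,(Uf\cdot Uf'\cdot\tilde P\tilde K\phi)(\tilde x_1)\big], \tag{18}$$

$$\mathbb E\big[f(x_0)\,K\phi(x_1)\,f'(x_2)\big]=\mathbb E\big[Uf(\tilde x_0)\,\tilde K\phi(\tilde x_1)\,Uf'(\tilde x_2)\big]. \tag{19}$$

When $f$ and $f'$ are in the range of $K$, these are equalities between moments of the observed views. They extend to $\mathcal H$ by Cauchy–Schwarz.

**Step 2: The unitary map preserves indicators.** For a Borel set $A\subseteq W$, apply (18) with $(f,f',\phi)=(\mathbf 1_A,1-\mathbf 1_A,1)$. The left side is zero, so (17) gives $U\mathbf 1_A\cdot(1-U\mathbf 1_A)=0$. Thus $U\mathbf 1_A=\mathbf 1_{A^*}$ for some Borel set $A^*$, with $\tilde q(A^*)=q(A)$.

By linearity and continuity, $A\mapsto A^*$ preserves disjointness and countable disjoint unions modulo null sets. It is therefore an isomorphism, modulo null sets, onto a σ-algebra $\mathcal G$ of Borel subsets of $S=W^*$. We include the Borel null subsets of $S$ in $\mathcal G$. Every function in $U(L^2(W))$ vanishes outside $S$ and is $\mathcal G$-measurable on $S$.

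**Step 3: The correspondence of sets comes from a bijection of states.** Put $f_\phi=\mathbf 1_W\,PK\phi\in L^2(W)$. The triples $(\mathbf 1_W,1,\phi)$ and $(f_\phi,1,1)$ give the same left side in (18). By (17),

$$\mathbf 1_S\,\tilde P\tilde K\phi=Uf_\phi,$$

which is $\mathcal G$-measurable on $S$. By Lemma 5(a) for $\tilde K$, so is $\tilde P\mathbf 1_B$ for every ball $B\subseteq\tilde W$ with rational center and radius.

These countably many continuous functions separate points. If they agree at $v$ and $v'$, the Gaussian densities centered at $\tilde F(v)$ and $\tilde F(v')$ agree on $\tilde W$. Then $\tilde F(v)=\tilde F(v')$, and so $v=v'$. By (F1), the functions generate the Borel sets, so $\mathcal G$ contains every Borel subset of $S$. By (F2), there is a Borel isomorphism $r:W\to S$, defined up to null sets, with $A^*=r(A)$. It carries $q|_W$ to $\tilde q|_S$.

**Step 4: One-step transitions make the bijection an isometry.** In (19), take $f=\mathbf 1_A$ and $f'=1$, and let $K\phi\to\mathbf 1_{A'}$, where $A,A'\subseteq W$. Comparing densities with respect to $q\otimes q$ gives

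$$\frac{\gamma(x'-F(x))}{q(x')}=\frac{\gamma\big(r(x')-\tilde F(r(x))\big)}{\tilde q(r(x'))}\qquad\text{for a.e. }(x,x')\in W^2. \tag{20}$$

Regard $\mathbb R^{\tilde d}$ as a subspace of $\mathbb R^d$. For $x$ uniform on $W$, let $\mu$ be the law of $(F(x),\tilde F(r(x)))$ and $\nu$ the law of $(x,r(x))$. By (20), $G(\mathsf p,\mathsf s)$ depends only on $\mathsf s$ almost everywhere, so Lemma 6 applies with $\delta=0$. It gives an isometry $\mathcal A$ with $r=\mathcal A$ and $\tilde F\circ r=\mathcal A\circ F$ almost everywhere on $W$.

Since $\mathcal A(W)$ has positive $d$-dimensional volume, $\tilde d=d$. Change coordinates in the second system so that $\mathcal A$ is the identity. Then $U\mathbf 1_A=\mathbf 1_A$ for $A\subseteq W$, and by continuity $\tilde q=q$ and $\tilde F=F$ on $W$.

**Step 5: Two-step transitions determine the remaining states.** In (19), let $f$ and $f'$ be indicators of subsets of $W$, and let $\phi=\mathbf 1_E$. We obtain

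$$\int\gamma(v-m)\,\gamma(x''-F(v))\,K(v,E)\,dv=\int\gamma(v-m)\,\gamma(x''-\tilde F(v))\,\tilde K(v,E)\,dv$$

for $m=F(x)$ and almost every $(x,x'')\in W^2$. By continuity, this holds for all $(m,x'')$ in the open set $F(W)\times W$. Both sides are Gaussian convolutions on $\mathbb R^{2d}$, so Lemma 5(b) gives

$$K(v,E)\,dv\,\delta_{F(v)}(dw)=\tilde K(v,E)\,dv\,\delta_{\tilde F(v)}(dw).$$

Taking $E=\mathcal Y$ shows that $F=\tilde F$ almost everywhere, and hence everywhere by continuity. Letting $E$ range over a countable generating algebra gives $K(v,\cdot)=\tilde K(v,\cdot)$ for almost every $v$. Undoing the changes of coordinates proves the theorem. ∎

## C Point Encoders and Obstructions

*Proof of Theorem 3.* Step 1, inequality (15) and Step 5 of Appendix A apply to any probability kernel $\kappa$, with $\rho=0$. They do not use (H1). This gives the error bound.

For part 1, apply the law of large numbers to a countable generating algebra of $\mathcal Y$. It shows that $K(x_t,\cdot)$ is almost surely a measurable function of the infinite sequence of views. By injectivity and (F1), so is $x_t$. Fix a finite partition model from Step 4 of Appendix A, and let $H_V$ return the code of the most probable cell given $V$ views. By martingale convergence, this is the true cell with probability tending to one. Since $\ell$ is bounded, the loss converges to that of the partition model, which can be taken arbitrarily close to $\mathcal L^\star$.

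For part 2, whiten the state and take $\widehat F=F$. Following Muratore and Mathis, let $H_V$ be a measurable minimizer of $x\mapsto\|\bar y_t-\mathbb E\xi-g(x)\|$, where the bar denotes the average over views. Then $\|g(H_V)-g(x_t)\|\le2\|\bar\xi_t-\mathbb E\xi\|$.

Let $\Xi$ be the sum of $\|\bar\xi-\mathbb E\xi\|$ over the $M+2$ samples in the loss. It is independent of the states and inputs, and $\mathbb E\Xi^4=O(V^{-2})$. By the Lipschitz assumptions, the differences $e_i$ between the learned and true logits satisfy

$$|e_i|=O\big(\Xi\,\|x'-m_i\|+\Xi^2\big).$$

Hoeffding's lemma gives

$$\mathrm{KL}(\pi\|\hat\pi)=\log\sum_i\pi_i\exp(e_i)-\sum_i\pi_ie_i\le\tfrac12\max_ie_i^2.$$

The variables $x'$ and $m_i$ have finite second moments. Hence $\eta_V\le\mathbb E\,\mathrm{KL}(\pi\|\hat\pi)=O(1/V)$. ∎

*Proof of Proposition 4.* For part 1, the averages $\bar y_t$ and $\bar y_{t+1}$ are jointly Gaussian, with variance $s+\sigma^2/V$ and covariance $\beta s$. So $\bar y_{t+1}$ equals $\beta_V\bar y_t$ plus nondegenerate Gaussian noise independent of $\bar y_t$, where $\beta_V=\beta s/(s+\sigma^2/V)$.

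The residual vectors $(y_t^a-\bar y_t)_a$ are independent of the averages and across time. A point encoder is therefore a probability kernel applied to $\bar y_t$. Inequality (15) and Step 5 of Appendix A use only the law of one consecutive pair, so they apply with $\bar y_t$ as the state. The lower bound in (15) is attained by a multiple of $\bar y_t$. By Step 5 with $\eta=0$, every minimizer has $H_V=\mathcal A\bar y_t$ and $\widehat F(H_V)=\mathcal A(\beta_V\bar y_t)$ almost surely. Its slope is $\beta_V$.

Given the views, $x_t$ is Gaussian with variance of order $1/V$. Its conditional mean lies in any fixed neighborhood of $0$ with probability bounded below uniformly in $V$. Hence, for any estimator, with probability bounded below, $E_R$ holds and the estimation error is at least a constant times $V^{-1/2}$. Applying this to $\mathcal A^{-1}H_V$ gives $\mathrm{Err}_R\ge c/V$.

For part 2, take the systems of part 1 with $(\beta,s,\sigma^2)=(\frac12,1,2)$ and $(\frac14,2,1)$. In both, $(y_t^1,y_{t+1}^1)$ is centered Gaussian with variance $3$ and covariance $\frac12$. The slopes differ, so the dynamics are not affinely conjugate.

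For part 3, let $d=2$, $\Sigma=I$ and $F(x)=x/2$. Observe Poisson counts with rates

$$g(x)=(1-\|x\|^2)_+\,\big(1,\ 2+x^{(1)},\ 2+x^{(2)}\big).$$

By Lemma 5(c), this channel resolves the open unit disc. Let $T$ rotate each $x$ about the origin by the angle $(\|x\|-1)_+$. Then $T$ is a homeomorphism that preserves both $g$ and the stationary law $q=\mathcal N(0,\frac43I)$.

The system with $\tilde F=F\circ T$ and the same channel is locally resolved and has stationary law $q$. Its pair $(T\tilde x_0,\tilde x_1)$ has the law of $(x_0,x_1)$. Since $g\circ T=g$, the observations at two consecutive times have the same law in both systems, for any number of views. But $F$ is affine and $\tilde F$ is not. ∎
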